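\documentclass[11pt]{article}
\usepackage[hscale=0.7,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{lpn}{The LPN assumption}
\newtheorem*{svp}{The lattice assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NC}{\mathsf{NC}^0}
\renewcommand{\O}{\mathcal{O}}

\begin{document}

\title{Hardness of Online Local Learning from Standard Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online local learning, a learner labels $r$ items in each of $T$ rounds and competes with the best fixed assignment of $k$ labels to $n$ items. Regret $\O(\sqrt{nT\log k})$ is possible in exponential time. Christiano achieved it in polynomial time for $r=2$ and constant $k$, and asked about larger $r$ and $k$. The known obstructions rest on conjectures about planted cliques and random formulas. We prove lower bounds from standard assumptions, one of them worst-case. If learning parity with noise (LPN) is hard for quasi-polynomial time, then no efficient learner has optimal regret for $r=4$ and two labels, or for $r=2$ and many labels. The same holds, with $5$ in place of $4$, if approximating the shortest vector of a lattice within quasi-polynomial factors is hard for quasi-polynomial time in the worst case.

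The proof rests on an unconditional fact. For any binary matrix $A$, sufficiently many products $As_1,\dots,As_M$ can be stored in an arbitrarily small fraction of their total length, so that each entry is the sum of \emph{four} stored bits. This reduces dense LPN to $4$-sparse LPN on a structured hypergraph of any constant density. It also yields a semirandom form of Feige's hypothesis, and a collection of linear-stretch pseudorandom generators in $\NC$, from standard LPN.
\end{abstract}

\section{Introduction}

Finding a maximum cut is intractable, and yet one can efficiently predict edges almost as well as the maximum cut does. Hazan, Kale and Shalev-Shwartz \cite{hks} showed that $\O(\log n)$ observations per vertex suffice. Christiano \cite{christiano} reduced this to $\O(1)$, which is all that unlimited computation could achieve. His result covers every problem in which items interact in pairs and carry one of a constant number of labels.

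Christiano asked how far this phenomenon extends. He conjectured that it survives large label sets. He expected interactions among three or more items to be much harder, but saw no way to prove this from conventional complexity assumptions. Awasthi, Charikar, Lai and Risteski \cite{aclr} later gave a lower bound for large label sets under the planted clique conjecture, and asked for one under a worst-case assumption.

In this paper we show, under standard assumptions, that optimal regret is out of reach of efficient learners in both directions. The difficulty is that these problems \emph{can} be learned in polynomial time from polynomially many observations. A reduction must therefore create more observations than are statistically needed, while being unable to create many more. We do this by packing a large number of dense linear systems into one sparse system.

\subsection{Local Prediction Problems}

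\subsubsection{The model}

There are $n$ items and $k$ labels. An \emph{$r$-local prediction problem} \cite{christiano} lasts for $T$ rounds. In round $t$:
\begin{enumerate}
\item the learner is shown an $r$-tuple of items;
\item it chooses a tuple $b\in[k]^r$ of labels, possibly at random;
\item it is shown a function $c_t:[k]^r\to[-1,1]$ and earns $c_t(b)$.
\end{enumerate}
Let $\OPT$ be the largest total payoff of a fixed labeling $[n]\to[k]$. The learner has \emph{regret} $R(n,k,T)$ if its expected total payoff is at least $\OPT-R(n,k,T)$ on every sequence of tuples and functions fixed in advance. It is \emph{efficient} if it runs in time $\poly(n,k,T)$. We let it know $n$, $k$ and $T$. Logarithms are to base $2$.

\subsubsection{Assumptions and main result}

A function of $L$ is \emph{quasi-polynomial} if it is at most $2^{(\log L)^{\O(1)}}$. We use either one of the following assumptions.

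\begin{lpn}
Fix a constant $\eta\in(0,1/2)$ and a quasi-polynomial $P=P(L)$. Let $A\in\Z_2^{P\times L}$ and $s\in\Z_2^L$ be uniform, and let $\xi$ have independent Bernoulli$(\eta)$ entries. For all large $L$, no circuit of size $P$ distinguishes $(A,As+\xi)$ from uniform with advantage $1/P$.
\end{lpn}

\begin{svp}
There is no quasi-polynomial $\gamma$ for which a randomized quasi-polynomial time algorithm solves $\mathrm{GapSVP}_\gamma$. This is the problem of deciding, given a basis of an arbitrary $\lambda$-dimensional lattice, whether its shortest nonzero vector has length at most $1$ or more than $\gamma(\lambda)$.
\end{svp}

The second assumption is classical and concerns only worst-case inputs. Both are conservative: the fastest known algorithms take time $2^{\Theta(L/\log L)}$ \cite{bkw} and $2^{\lambda/(\log\lambda)^{\O(1)}}$ respectively.

\begin{theorem}\label{thm:main}
Under the LPN assumption, no efficient learner has regret
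\begin{itemize}
\item[(a)] $\O(\sqrt{nT})$ for $r=4$ and $k=2$;
\item[(b)] $\frac1{40}\sqrt{nT}\,\log k$ for $r=2$, for any fixed $k\ge256$.
\end{itemize}
Under the lattice assumption, no efficient learner has regret
\begin{itemize}
\item[(c)] $\O(\sqrt{nT})$ for $r=5$ and $k=2$;
\item[(d)] $\O(\sqrt{nT\log k})$ for $r=2$ and all $k$.
\end{itemize}
\end{theorem}

Exponential weights over all labelings has regret $\O(\sqrt{nT\log k})$ for every $r$, so these are computational limits. Parts (b) and (d) each contradict Christiano's conjecture on large label sets. The gaps we prove are unbounded, but smaller than the polynomial gaps predicted by conjectures on planted problems. We return to this in Section~\ref{sec:further}.

\subsection{Examples}

\subsubsection{Online parity prediction}

In online max-cut the learner sees two items and predicts the parity of their binary labels. The hard instances in Theorem~\ref{thm:main}(a) are the same game with four items. Behind them is the following statement about sparse noisy equations.

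\begin{theorem}\label{thm:sparse}
Make the LPN assumption, and fix an integer $\Delta\ge1$ and $\eta\in(0,1/2)$. For all large $n$ one can sample in time $\poly(n)$ a matrix $H\in\Z_2^{\Delta n\times n}$, with exactly four ones in each row, that has the following property. For uniform $x$ and $y$ and Bernoulli$(\eta)$ noise $\xi$, polynomial-size circuits distinguish $(H,Hx+\xi)$ from $(H,y)$ with only negligible advantage.
\end{theorem}

Since Alekhnovich \cite{alekhnovich}, statements of this kind have been taken as assumptions in their own right. Our $H$ is structured, and we make no claim about uniformly random sparse matrices.

\subsubsection{Refuting semirandom formulas}

Feige \cite{feige} conjectured that random formulas of every constant density are hard to refute. In the \emph{semirandom} model \cite{feige07,agk} the variables in each constraint are arbitrary, and only the signs are random. Consider systems of $\Delta n$ parity equations in $n$ variables. A \emph{$\delta$-refuter} is an algorithm that never accepts a system in which a $\delta$ fraction of the equations can be satisfied. It must also, for every choice of left-hand sides, accept with probability $1-o(1)$ over uniform right-hand sides.

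\begin{corollary}\label{cor:refute}
Fix any integer $\Delta\ge1$. Under the LPN assumption, $4$-XOR has no polynomial-time $\delta$-refuter for any constant $\delta<1$. Under the lattice assumption, $5$-XOR has no polynomial-time $0.51$-refuter.
\end{corollary}

\subsubsection{Local pseudorandom generators}

A function is in $\NC$ if each output bit depends on $\O(1)$ input bits. Standard assumptions give pseudorandom generators in $\NC$ that stretch $n$ bits to $n+o(n)$ \cite{aik06}. Linear stretch has required assumptions that already concern sparse codes or local functions \cite{aik08,applebaum13,applebaum17}. Inserting Theorem~\ref{thm:sparse} into the construction of Applebaum, Ishai and Kushilevitz \cite{aik08} removes this requirement.

\begin{corollary}\label{cor:prg}
Under the LPN assumption there is a constant $w$ and, for all large $n$, a distribution over $\NC$ circuits from $(4w+2)n$ bits to $(4w+4)n$ bits whose output is pseudorandom even given the circuit.
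\end{corollary}

\subsection{Local representations}

All of these results come from one theorem, which involves no assumption. Let $A\in\{0,1\}^{P\times L}$, let $\G$ be an abelian group, and let $s_1,\dots,s_M\in\G^L$ be vectors, which we call \emph{secrets}. A \emph{position} is a pair $(m,j)\in[M]\times[P]$. We want to store the table
\[ z_A(m,j)=(As_m)_j \]
in few memory cells, each holding an element of $\G$, so that every entry can be read from a few cells. Storing the table itself takes $MP$ cells, and storing the secrets costs $L$ reads per entry.

A \emph{layout} is a set of cells together with four distinct cells for each position. Given contents $v$ for the cells, let $\Phi v$ be the table whose entry at each position is the sum of its four cells.

\begin{theorem}\label{thm:rep}
Fix an integer $d\ge2$. For every $L\ge4$ there are $M$ and $P$, with $N=MP$ quasi-polynomial in $L$, a layout with $4N/d$ cells, and for each $A\in\{0,1\}^{P\times L}$ a table $\kappa_A$ with entries in $\{0,\dots,N-1\}$, such that:
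\begin{enumerate}
\item For every $\G$ and all secrets there is a $v'$ such that, for every $A$, there is a $v$ with
\[ z_A=\Phi v+\kappa_A\cdot\Phi v'. \]
The product is taken entry by entry.
\item The cells are partitioned into $2N/d^2$ \emph{blocks} of $2d$ cells. Each position reads from two blocks, and each block is read by $d^2$ positions.
\item $M$, $P$, the layout, the blocks and $\kappa_A$ are computable in quasi-polynomial time.
\end{enumerate}
\end{theorem}

When $\G=\Z_2$ only the parity of $\kappa_A$ matters, so we can store both $v$ and $v+v'$ and let each position read from the appropriate one. This gives a matrix $H_A\in\Z_2^{N\times 8N/d}$ with four ones in each row such that
\begin{equation}\label{eq:H}
z_A\ \text{ lies in the column space of } H_A\quad\text{for all } s_1,\dots,s_M.
\end{equation}
Neither the number of reads nor the compression ratio depends on $L$.

\subsection{Related work}

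For $r=2$, Awasthi et al.\ \cite{aclr} sharpened the analysis of Christiano's algorithm to $\O(\sqrt{nkT})$. They also showed that the exponent of $k$ is optimal if planted clique or planted dense subgraph is hard. For $r\ge3$, polynomial gaps for closely related problems follow from conjectures on refuting random formulas, as shown by Daniely, Linial and Shalev-Shwartz \cite{dls} and by Barak and Moitra \cite{bm}. These bounds are larger than ours, but each assumes a gap between statistics and computation for one local problem in order to deduce it for another. Our last step, from a learner to a distinguisher, follows the pattern of these papers.

There are barriers to basing the hardness of improper learning on NP-hardness \cite{abx}. Blanc, Koch, Strassle and Tan \cite{bkst} nevertheless obtain tradeoffs between time and samples from the hardness of NP, for concept classes designed for that purpose.

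The closest work is by Bangachev, Bresler, Tiegel and Vaikuntanathan \cite{bbtv}, who improve on Jain, Lin and Saha \cite{jls}. They reduce dense LPN and learning with errors (LWE) to their $r$-sparse versions with uniformly random supports, and obtain time lower bounds approaching $n^{\Omega(r)}$ from near-exponential assumptions. Their reduction converts one equation at a time and works for any number of samples. With enough samples the sparse problem is solvable in time $n^{\O(r)}$, so a reduction of that kind can exclude all polynomial-time algorithms only when $r$ grows with $n$. Ours gives up random supports and unlimited samples, and excludes them at $r=4$. Some such argument is needed to trust a structured hypergraph, since expansion alone does not guarantee hardness \cite{blrs}.

Theorem~\ref{thm:rep} describes a linear data structure in the sense of \cite{dgw}. It is a mass production theorem, in the spirit of Uhlig's for circuits \cite{uhlig}. Its proof borrows several ideas. Replacing a sum of products by a product of sums, and sharing the cost of the cross terms, goes back to Winograd \cite{winograd}, Brockett and Dobkin \cite{bd} and Pan \cite{pan} in matrix multiplication. Disjoint recovery sets, obtained from products of parity checks or from graphs of large girth, appear in batch codes \cite{ikos,rsdg}. Our use of a large product space, in which each unwanted term is constant along some direction, resembles coded caching \cite{mn}.

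\section{Our reduction}

We prove Theorem~\ref{thm:rep} in Sections~\ref{sec:product}--\ref{sec:combine} and deduce Theorem~\ref{thm:main} in Section~\ref{sec:learn}. The following notion links the two halves of the construction.

\begin{definition}
A function on a product of finite sets \emph{ignores} a coordinate if it does not depend on that coordinate. A $\G$-valued function is \emph{degenerate} if it is a sum of functions each of which ignores some coordinate.
\end{definition}

A function that ignores a coordinate of size $Q$ fits in a $1/Q$ fraction of the space. So a degenerate function can be compressed, at the price of one read per coordinate. We first show that, up to a degenerate function, each entry of $z_A$ is a single product. We then show how to store many degenerate functions with four reads per entry, however many coordinates they have.

\subsection{From $L$ products to one}\label{sec:product}

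Let $D,D',Q,Q'$ be positive integers with $2^D\ge L$ and $2^{D'}\ge Q^D$. Put
\[ X=[Q]^D,\qquad W=[Q']^{[D']\times\{0,1\}},\qquad P=(Q')^{D'}. \]
We regard $X\times W$ as a product with $D+2D'$ coordinates. Give each $a\in X$ its own name $\hat a\in\{0,1\}^{D'}$. The name splits any $w\in W$ into two halves,
\[ w[a]=(w_{i,\hat a_i})_{i\in[D']}\qquad\text{and}\qquad w[\bar a]=(w_{i,1-\hat a_i})_{i\in[D']}. \]
Index the rows of $A$ by $[Q']^{D'}$, and take one secret $s(a,p)\in\G^L$ for each $a\in X$ and $p\in[Q']^{D'}$. The point $(a,w)$ stands for row $w[a]$ of secret $s(a,w[\bar a])$. This is a bijection between $X\times W$ and the positions, and under it
\[ z_A(a,w)=\sum_{l=1}^L A_{w[a],l}\;s_l(a,w[\bar a]). \]

\begin{lemma}\label{lem:product}
We have $z_A=f+\kappa\cdot u$, where $f$ and $u$ are degenerate functions on $X\times W$. The function $u$ depends only on the secrets, and $\kappa:X\times W\to\{0,\dots,|X|\}$ depends only on $A$.
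\end{lemma}

\begin{proof}
Write $\equiv$ for equality up to a degenerate function.

We begin by moving the $L$ terms of each entry to different places. Fix distinct subsets $S_1,\dots,S_L\subseteq[D]$. For $a,x\in X$ let
\[ \sigma_l(a,x)=\prod_{i\in S_l}\bigl(\one[x_i=a_i]-1\bigr)\prod_{i\notin S_l}\one[x_i=a_i]. \]
Expanding the product gives $\one[x=a]$ plus terms each of which ignores a coordinate of $x$. Hence, as functions of $(x,w)$,
\begin{equation}\label{eq:spread}
z_A(x,w)=\sum_{a,l}\one[x=a]\,A_{w[a],l}\,s_l(a,w[\bar a])\equiv\sum_{a,l}\sigma_l(a,x)\,A_{w[a],l}\,s_l(a,w[\bar a]).
\end{equation}

Now $\sigma_l(a,x)$ is nonzero only if $S_l=\{i:x_i\ne a_i\}$. For given $a$ and $x$ there is at most one such $l$. If there is one, put
\[ \alpha_a(x,w)=A_{w[a],l},\qquad u_a(x,w)=\sigma_l(a,x)\,s_l(a,w[\bar a]), \]
and otherwise let both be zero. Then \eqref{eq:spread} says that $z_A\equiv\sum_a\alpha_au_a$.

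Let $\kappa=\sum_a\alpha_a$ and $u=\sum_a u_a$. Each $u_a$ ignores the coordinate $w_{1,\hat a_1}$, so $u$ is degenerate. Moreover
\[ \kappa\cdot u=\sum_a\alpha_au_a+\sum_{a\ne b}\alpha_au_b. \]
If $a\neq b$, choose $i$ with $\hat a_i\ne\hat b_i$. The coordinate $w_{i,\hat b_i}$ occurs in neither $w[a]$ nor $w[\bar b]$, so $\alpha_au_b$ ignores it. Therefore $\kappa\cdot u\equiv\sum_a\alpha_au_a\equiv z_A$.
\end{proof}

\subsection{Storing degenerate functions}\label{sec:store}

Fix an integer $h'\ge1$. We need a bipartite graph $Y$ with left degree $d^2$, right degree $d$, girth greater than $4h'$, and $d^{\O(h')}$ vertices. Erd\H{o}s and Sachs \cite{es} show that there is a $d^2$-regular graph with such girth and size. Take its bipartite double cover, and split every right vertex into $d$ vertices of degree $d$. Neither step decreases the girth.

Let $E$ be the set of edges of $Y$, let $R$ be the set of right vertices, and let $\rho(e)$ be the right endpoint of an edge $e$. Arrange the edges at each left vertex in a $d\times d$ grid. A \emph{line} is a row or a column of one of these grids, or the set of edges at a right vertex. Every line has $d$ edges, and every edge lies on three lines.

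Put $\Omega=[d]^R$. For $\mu\in\Omega$ and $y\in R$, write $\mu_{-y}$ for $\mu$ with coordinate $y$ deleted. The positions of our layout are the pairs $(e,\mu)\in E\times\Omega$, so $N=|E|\,|\Omega|$. Position $(e,\mu)$ reads
\begin{itemize}
\item a cell $(\Lambda,\mu)$ for each of the three lines $\Lambda$ through $e$, and
\item a cell $(e,\mu_{-\rho(e)})$.
\end{itemize}
Every cell is read by $d$ positions, so there are $4N/d$ cells.

There are two kinds of blocks. For each left vertex and each $\mu$, the cells $(\Lambda,\mu)$ for the rows and columns $\Lambda$ at that vertex form a block. For each $y\in R$ and each value of $\mu_{-y}$, another block consists of the $d$ cells $(e,\mu_{-y})$ with $\rho(e)=y$, together with the $d$ cells $(\Lambda,\mu)$ in which $\Lambda$ is the line at $y$ and $\mu_y$ is arbitrary. Each block has $2d$ cells and is read by $d^2$ positions, and each position reads one block of each kind. This gives part 2 of Theorem~\ref{thm:rep}.

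The line cells let us move a function from one edge to other edges. The fourth cell absorbs the function at an edge $e$ if it ignores the coordinate $\rho(e)$. At each left vertex we may move along either a row or a column, and these choices lead to exponentially many disjoint destinations.

\begin{lemma}\label{lem:store}
Fix an edge $e_0$. There are pairwise disjoint sets $R_\omega\subseteq R$, one for each binary word $\omega$ with $1\le|\omega|\le h'$, of size $|R_\omega|=(d-1)^{2|\omega|-1}$, with the following property. If $f:\Omega\to\G$ ignores all the coordinates in $R_\omega$, then the table $(e,\mu)\mapsto\one[e=e_0]f(\mu)$ is in the image of $\Phi$.
\end{lemma}

\begin{proof}
Let $\omega$ have length $j$. An \emph{$\omega$-walk} is a sequence of edges $e_1,\dots,e_{2j-1}$, with $e_i\ne e_{i-1}$ for all $i\ge1$, such that
\begin{itemize}
\item $e_{2i-1}$ is in the row of $e_{2i-2}$ if $\omega_i=0$, and in its column if $\omega_i=1$;
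\item $e_{2i}$ has the same right endpoint as $e_{2i-1}$.
\end{itemize}
There are $(d-1)^{2j-1}$ of these. Each is a non-backtracking walk from the left endpoint of $e_0$ to a right vertex. Two distinct edges cannot share both a row and a column, so the walk determines $\omega$.

Two distinct non-backtracking walks of length less than $2h'$ with the same endpoints would give a cycle of length less than $4h'$. So all these walks, over all words, end at distinct vertices. Let $E_\omega$ be the set of last edges of the $\omega$-walks, and let $R_\omega=\rho(E_\omega)$. The sets $R_\omega$ are disjoint and have the stated sizes.

Work in $\Z^E$ modulo the indicator vectors of lines. An edge is then equal to minus the sum of the other edges on any line through it. Applying this $2j-1$ times along the $\omega$-walks gives integers $n_\Lambda$ such that
\[ \one[e=e_0]+\one[e\in E_\omega]=\sum_{\Lambda\ni e}n_\Lambda\qquad\text{for all } e\in E. \]
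Store $n_\Lambda f(\mu)$ in cell $(\Lambda,\mu)$. For $e\in E_\omega$, store $-f(\mu)$ in cell $(e,\mu_{-\rho(e)})$; this is well defined because $f$ ignores $\rho(e)$. Store zero in all other cells. The four cells of $(e,\mu)$ then sum to $\one[e=e_0]f(\mu)$.
\end{proof}

\subsection{Combining the two steps}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Choose parameters in the following order:
\begin{align*}
D&=\lceil\log L\rceil, & h&=\lceil\log D\rceil, & Q&=d^{(d-1)^{2h-1}},\\
D'&=\lceil D\log Q\rceil, & h'&=\lceil\log (2D')\rceil, & Q'&=d^{(d-1)^{2h'-1}}.
\end{align*}
They meet the conditions of Section~\ref{sec:product}, and $h'>h$ because $D'\ge D$. Use the layout of Section~\ref{sec:store}. Fix $D$ distinct words of length $h$ and $2D'$ distinct words of length $h'$.

Consider an edge $e_0$. For each chosen word $\omega$, merge the coordinates of $\Omega$ that lie in $R_\omega$ into a single coordinate. It has size $Q$ if $\omega$ is short and $Q'$ if $\omega$ is long. Since the sets $R_\omega$ are disjoint, this identifies $\Omega$ with $X\times W\times Z$, where $Z$ collects the unused coordinates.

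In this way $E\times\Omega$ is partitioned into copies of $X\times W$, one for each $e_0\in E$ and each element of $Z$. Give each copy its own secrets, as in Section~\ref{sec:product}, and let $M$ be the total number of secrets. This identifies $E\times\Omega$ with $[M]\times[P]$.

Apply Lemma~\ref{lem:product} in every copy. We obtain $z_A=f+\kappa_A\cdot u$ on $E\times\Omega$, where $0\le\kappa_A\le|X|<N$ and $u$ does not depend on $A$. For each $e_0$, the function $f(e_0,\cdot)$ is a sum over the chosen words $\omega$ of functions that ignore $R_\omega$. By Lemma~\ref{lem:store} and linearity, $f=\Phi v$ for some $v$. For the same reason $u=\Phi v'$ for some $v'$. This proves part 1.

Finally, $D'\le Dd^{2h}$, so $h'=\O(h\log d)$. Thus $Y$ has $d^{\O(h')}=(\log L)^{\O(\log^2d)}$ vertices, and
\[ N=|E|\,d^{|R|}\le\exp\bigl((\log L)^{\O(\log^2 d)}\bigr). \]
Exhaustive search finds $Y$ in quasi-polynomial time. Everything else is given by explicit formulas and takes time $\poly(N,L)$.
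\end{proof}

\subsection{From learners to distinguishers}\label{sec:learn}

We treat the two assumptions together. A \emph{source} specifies a modulus $q$, a distribution of secrets in $\Z_q^L$, and a noise distribution on $\Z_q$.
\begin{itemize}
\item In the \emph{parity source}, $q=2$, secrets are uniform, and the noise is Bernoulli$(\eta)$.
\item In the \emph{lattice source}, $L=\lambda^2$ and $q=2^\lambda$. A secret is $(2^j\tau_i)_{1\le i\le\lambda,\,0\le j<\lambda}$ for a uniform $\tau\in\Z_q^\lambda$. The noise is uniform on the integers in $[-q/6,q/6]$.
\end{itemize}
Let $A$ be a uniform binary matrix with $L$ columns. A \emph{structured} table is $y=z_A+\xi$, where the $M$ secrets and the entries of $\xi$ are drawn independently from the source. A \emph{uniform} table has independent uniform entries in $\Z_q$. The next lemma follows by standard arguments, which we give in the appendix.

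\begin{lemma}\label{lem:source}
Take the parity source under the LPN assumption, or the lattice source under the lattice assumption. Let $M$ and the number of rows of $A$ be quasi-polynomial, and computable in quasi-polynomial time. Then no quasi-polynomial time algorithm, given $(A,y)$, accepts structured tables more often than uniform ones by a constant margin for all large $L$.
\end{lemma}

We turn a table into a game with one round $t$ for each of its $T$ entries, in any fixed order. Round $t$ has a tuple of items and a \emph{decoder} $g_t:[k]^r\to\R/\Z$. Its payoff function is
\[ c_t(b)=\cos 2\pi\bigl(y_t/q-g_t(b)\bigr). \]
Real numbers need only be computed to within $o(1)$, and we ignore these errors.

\begin{lemma}\label{lem:learner}
In the setting of Lemma~\ref{lem:source}, suppose that $n$ and $k$ are quasi-polynomial, and that the tuples and decoders are sampled in quasi-polynomial time from $A$ alone. Suppose that $\E[\OPT]\ge\theta T$ for structured tables, where $\theta>0$ is a constant. Then no efficient learner has $R(n,k,T)\le\theta T/2$ for all large $L$.
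\end{lemma}

\begin{proof}
Run the learner, let $p\in[-1,1]$ be its average payoff, and accept with probability $(1+p)/2$. If the table is structured, the regret bound gives $\E[p]\ge\theta/2$. If it is uniform, then $y_t$ is uniform given the decoder and the learner's choice in round $t$, so $\E[p]=0$. This contradicts Lemma~\ref{lem:source}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each part we apply Theorem~\ref{thm:rep} with $\G=\Z_q$ and a constant $d$, and then Lemma~\ref{lem:learner}.

\medskip\noindent(a) Use the parity source with $\eta=1/4$. The items are the $n=8N/d$ columns of $H_A$, the labels are $0$ and $1$, and $T=N$. Round $t$ presents the four items in row $t$, with $g_t(b)=(b_1+\dots+b_4)/2$. So $c_t(b)=(-1)^{y_t+b_1+\dots+b_4}$. By \eqref{eq:H} some labeling earns $(-1)^{\xi_t}$ in every round, and we may take $\theta=1/2$. For any constant $C$,
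\[ C\sqrt{nT}=CT\sqrt{8/d}\le\theta T/2 \]
once $d$ is large enough.

\medskip\noindent(b) Let $d=\lfloor(\log k)/4\rfloor\ge2$, so that $4d\le\log k\le6d$. The items are now the $n=2N/d^2$ blocks. A label encodes the $4d$ bits that $v$ and $v+v'$ store in a block; any surplus labels are decoded arbitrarily. Round $t$ presents the two blocks read by position $t$, and the decoder adds the same four bits as in (a). Again $T=N$ and $\theta=1/2$, while
\[ \tfrac1{40}\sqrt{nT}\,\log k\le\tfrac1{40}\cdot\tfrac{\sqrt2\,T}{d}\cdot6d<T/4. \]

\medskip\noindent(c) Use the lattice source. Here $\kappa_A$ takes many values, so we tabulate the multiples of $u=\Phi v'$ and reuse them. Let $A$ consist of $B=dN$ matrices $A_1,\dots,A_B$ with $P$ rows each. The rounds are the $T=BN$ pairs $t=(i,\pi)$, where $i\in[B]$ and $\pi$ is a position. Since $u$ does not depend on the matrix, there are $v_1,\dots,v_B$ with
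\begin{equation}\label{eq:batches}
y_t=(\Phi v_i)(\pi)+\kappa_{A_i}(\pi)\,u(\pi)+\xi_t .
\end{equation}
Create an item for each cell of each $v_i$, whose value is the content of that cell. Also create an item with value $j\,u(\pi)$ for each position $\pi$ and each $0\le j<N$. There are $n=4BN/d+N^2=5T/d$ items. By \eqref{eq:batches}, $y_t-\xi_t$ is the sum of the values of five distinct items, which are determined by $A$ and $t$. Round $t$ presents these items.

To get binary labels, draw an independent uniform phase $\varphi_o\in\R/\Z$ for every item $o$. Let $g_t(b)=\sum_o(b_o/2-\varphi_o)$, where the sum is over the five items of the round. If item $o$ has value $x_o$, label it with the $b_o\in\{0,1\}$ for which
\[ \delta_o=x_o/q+\varphi_o-b_o/2 \]
lies in $[-1/4,1/4)$ modulo $1$. The $\delta_o$ are uniform on this interval, and independent of each other and of $\xi$. They and the noise are symmetrically distributed, so the expected payoff of this labeling in round $t$ is
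\[ \E\cos2\pi\Bigl(\xi_t/q+\sum_o\delta_o\Bigr)=\E\bigl[\cos(2\pi\xi_t/q)\bigr]\prod_o\E\bigl[\cos(2\pi\delta_o)\bigr]\ge\frac12\Bigl(\frac2\pi\Bigr)^5>\frac1{20}. \]
So $\theta=1/20$, and $C\sqrt{nT}=CT\sqrt{5/d}\le\theta T/2$ for large $d$.

\medskip\noindent(d) Use \eqref{eq:batches} again, this time with $\beta=\lceil\log N\rceil+7$ and $B=d\beta$. The items are the $n=2N/d^2$ blocks. The label of a block contains one bit for each of its $2d$ cells in each $v_i$, chosen with random phases as in (c). For each of the $d^2$ positions that read the block, the label also contains the multiple $\tilde u$ of $2^{-\beta}$ nearest to the value of $u/q$ at that position. Thus
\[ \log k=2dB+d^2\beta=3dB, \]
and $k$ is quasi-polynomial.

A round presents the two blocks read by its position. The decoder adds the four terms $b_o/2-\varphi_o$ for the cells of $v_i$ at that position, and the term $\kappa_{A_i}\tilde u$, with $\tilde u$ read from the first block. Rounding changes the last term by at most $N2^{-\beta-1}\le2^{-8}$ modulo $1$. So the expected payoff in each round is at least $\frac12(2/\pi)^4-2\pi/256>1/20$. Since $T=BN$, we have $n\log k=6T/d$. Hence $C\sqrt{nT\log k}=CT\sqrt{6/d}\le T/40$ for large $d$.
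\end{proof}

Theorem~\ref{thm:sparse} and the two corollaries use the same instances. Their proofs are in the appendix.

\section{Conclusion}

\subsection{Further work}\label{sec:further}

\subsubsection{$r=3$}

With two labels, optimal regret is efficiently attainable for $r\le2$ and, under the LPN assumption, unattainable for $r\ge4$. We do not settle $r=3$. Our layout needs three lines through each edge so that walks can branch, and one more cell to end them. With only two lines, the same argument gives a number of disjoint destinations that is linear in the girth, and $N$ becomes too large for the reduction to be useful.

\subsubsection{Larger gaps}

Conjectures on planted problems predict that efficient learners need about $k$ observations per item when $r=2$, and polynomially many in $n$ when $r\ge3$. Our bounds fall short of both. In particular, the tight bound in $k$ that Awasthi et al.\ hoped to derive from a worst-case assumption remains open.

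The obstacle for $r\geq 4$ is the space $\Omega$, which forces the compression ratio in Theorem~\ref{thm:rep} to be smaller than $\log N$. Can a constant number of reads achieve a ratio of $N^{\Omega(1)}$? That would give polynomial gaps by the argument of Section~\ref{sec:learn}.

\subsubsection{Random instances}

Our hypergraphs are highly structured. It would be very interesting to reach uniformly random ones, and so derive the hypotheses of Feige and Alekhnovich in their original form. A more modest goal is to make $N$ polynomial in $L$, which would let us assume only polynomial hardness of LPN.

\subsection{Discussion}

Lower bounds for local prediction, hardness of refuting sparse formulas, and local generators of linear stretch have all rested on assumptions with locality built in. In the regime of constant density, we have seen that locality can be manufactured. Many dense systems, stored together, can be read as though they were one sparse system. As a result the hardness of dense decoding, and of worst-case lattice problems, is already enough to separate efficient local learners from statistically optimal ones.

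\section{Appendix}

We use the following published result. Let $q=2^\lambda$. The \emph{LWE problem} with width $\alpha$ is to distinguish uniform samples in $\Z_q^\lambda\times\R/\Z$ from samples $(a,\langle a,\tau\rangle/q+e)$. Here $\tau\in\Z_q^\lambda$ is uniform and common to all samples, $a$ is uniform, and $e$ has density proportional to $\exp(-\pi e^2/\alpha^2)$.

\begin{theorem}[\cite{peikert,mp}; see {\cite[Theorems 2.16 and 2.17]{blprs}}]\label{thm:lwe}
Let $2^{-\lambda/2}\le\alpha\le1/\lambda$. There is a classical randomized polynomial-time reduction from $\mathrm{GapSVP}_{\poly(\lambda)/\alpha}$ in dimension $\lambda$ to solving this LWE problem with constant advantage from $\poly(\lambda)$ samples.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
Let $A$ have $P$ rows, and suppose that an algorithm has constant advantage $\varepsilon$. Given a table for a single secret, choose $m\in[M]$ uniformly and use that table as the $m$th part of a larger one. Fill the earlier parts with fresh structured tables for the same $A$, and the later parts with uniform ones. The differences between consecutive hybrids telescope, so we get advantage $\varepsilon/M$ for a single secret. For the parity source this contradicts the LPN assumption.

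For the lattice source, let $V=\lambda M^2$. Suppose we have $V$ independent single-secret instances, either all structured or all uniform. We compare the acceptance rate on them with the rate on $V$ uniform instances of our own. By Hoeffding's inequality this identifies the case with probability $1-o(1)$. It remains to produce such instances, up to statistical distance $o(1)$, from an LWE input. We do so by taking subset sums, as in \cite{regev}.

Take $\alpha=1/(\lambda^4VP)$ and $m_0=2\lambda(\lambda+1)$ samples $(a_i,y_i)$. Replace each $y_i$ by $\lfloor qy_i\rfloor\in\Z_q$. To create a row, choose a uniform subset $I\subseteq[m_0]$ and fresh noise $\xi$ from the source, and output
\[ \Bigl(\sum_{i\in I}a_i,\ \ \xi+\sum_{i\in I}y_i\Bigr). \]
Create $VP$ rows in this way.

Subset sums of uniform group elements form a universal hash family. By the leftover hash lemma, in a group of order at most $q^{\lambda+1}=2^{m_0/2}$, a random subset sum has expected distance at most $2^{-m_0/4}$ from uniform given the elements. So if the input is uniform, the rows are jointly within $VP\,2^{-m_0/4}=o(1)$ of uniform.

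Now suppose that the input consists of LWE samples. With probability $1-o(1)$, every $y_i$ is within $2\lambda\alpha q$ of $\langle a_i,\tau\rangle$. The error accumulated in a row is then $\O(\lambda^3\alpha q)$, and shifting $\xi$ by this amount changes its distribution by $\O(\lambda^3\alpha)$. Summed over all rows, this is $\O(1/\lambda)$. Applying the leftover hash lemma to the $a_i$, we see that the rows are within $o(1)$ of independent pairs $(a,\langle a,\tau\rangle+\xi)$ with $a$ uniform.

Divide the rows into $V$ groups of $P$. For each group draw a uniform $\tau'\in\Z_q^\lambda$, and add $\langle a,\tau'\rangle$ to the second component of each row. This makes the secrets of the groups independent, and it preserves the uniform case. Finally, write each $a$ in binary. This gives a uniform row in $\{0,1\}^L$, whose product with $(2^j\tau_i)_{i,j}$ is $\langle a,\tau\rangle$. These are the required instances.

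We have solved LWE in quasi-polynomial time with $1/\alpha$ quasi-polynomial. By Theorem~\ref{thm:lwe}, this contradicts the lattice assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $d=16\Delta$. Choose $c$ so that $2^{(\log L)^c}$ bounds both $N$ and the time needed to sample $H_A$ for a uniform $A$. Given $n$, let $L$ be the largest integer with $2^{(\log L)^c}\le n$. Then $n$ is quasi-polynomial in $L$.

The matrix $H_A$ has $n_0=8N/d\le n$ columns. Place $\lfloor n/n_0\rfloor\ge n/(2n_0)$ copies of it along a diagonal. This gives at least $dn/16=\Delta n$ rows. Delete surplus rows and add zero columns to obtain $H$.

Let $y$ be a table for $A$ with $M\lfloor n/n_0\rfloor$ secrets, restricted to the rows we kept. Output $(H,\,y+Hx')$ for a uniform $x'$. If $y$ is uniform, then so is $y+Hx'$. If $y$ is structured, then by \eqref{eq:H} we have $y=Hx_0+\xi$ with $x_0$ independent of $\xi$. So $y+Hx'=Hx+\xi$ with $x$ uniform and independent of $(H,\xi)$.

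Suppose that circuits of size $\poly(n)$ had advantage $1/\poly(n)$ for infinitely many $n$. The hybrid argument above would give circuits of quasi-polynomial size and inverse quasi-polynomial advantage against LPN, for infinitely many $L$. This contradicts the LPN assumption.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refute}]
For $4$-XOR, apply Theorem~\ref{thm:sparse} with $\eta<1-\delta$. A refuter accepts $(H,y)$ with probability $1-o(1)$. It accepts $(H,Hx+\xi)$ with probability $o(1)$, because $x$ satisfies a $\delta$ fraction of these equations with probability $1-o(1)$.

For $5$-XOR, take the game in the proof of Theorem~\ref{thm:main}(c) with $d=5\Delta$, so that $T=\Delta n$. Its payoffs have the form $c_t(b)=p_t\cdot(-1)^{\sum_o b_o}$, where $p_t=\cos2\pi(y_t/q+\sum_o\varphi_o)$. Draw independent signs $\zeta_t$ with means $p_t$, and form the equations $(-1)^{\sum_ob_o}=\zeta_t$.

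If the table is uniform, the signs are uniform and independent of the left-hand sides, so a refuter accepts with probability $1-o(1)$. If the table is structured, the largest satisfiable fraction has expectation at least $\frac12+\frac1{40}$. It is therefore at least $0.51$ with probability at least $0.03$, and in that event the refuter rejects. This contradicts Lemma~\ref{lem:source}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prg}]
We follow \cite{aik08}. Mossel, Shpilka and Trevisan \cite{mst} prove that there is a constant $b>0$ with the following property. For every integer $c\ge2$ and all large $n$, some map from $n$ bits to $cn$ bits, in which each output depends on at most five inputs, has bias at most $2^{-bn/c^4}$ against every nonempty parity.

Choose $w\ge2$ so large that $\eta=2^{-w}$ satisfies $8(w+1)\eta\le b/(4w)^4$. Let $G$ be such a map for $c=4w$, and let $\varepsilon=2^{-bn/(4w)^4}$. Take $H$ from Theorem~\ref{thm:sparse} with $\Delta=4$. For $z\in\{0,1\}^{4wn}$, let $\xi(z)\in\{0,1\}^{4n}$ list the ANDs of its consecutive groups of $w$ bits. The generator is
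\[ (x,z,x')\ \longmapsto\ \bigl(Hx+\xi(z),\ z+G(x')\bigr),\qquad x,x'\in\{0,1\}^n . \]
It has the stated input and output lengths, and each output depends on at most $w+4$ inputs.

The entries of $\xi(z)$ are independent Bernoulli$(\eta)$, so its weight is at most $8\eta n$ except with probability $2^{-\Omega(n)}$. Given any such value of $\xi(z)$, the string $z$ is uniform on a set of density at least
\[ \eta^{8\eta n}(1-\eta)^{4n}\ge2^{-8(w+1)\eta n}\ge\varepsilon. \]
By Parseval's identity, the squared biases of $z$ over all parities then sum to at most $1/\varepsilon$. Adding $G(x')$ multiplies each nontrivial bias by a factor of absolute value at most $\varepsilon$. So $z+G(x')$ has $\chi^2$-distance at most $\varepsilon$ from uniform.

The output is therefore within $2^{-\Omega(n)}$ of $Hx+\xi$ followed by independent uniform bits. By Theorem~\ref{thm:sparse}, this is pseudorandom given $H$.
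\end{proof}

\end{document}
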